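# STRICT SADDLES ARE THE EXCEPTION: ESCAPING SADDLES OF ORDER $q\ge 3$ TAKES $d^q$ FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order methods find stationary points and escape strict saddles with a number of evaluations nearly linear in the dimension $d$. We show that this stops at order two. For every $q\ge3$, we determine up to logarithmic factors the cost of finding a point that cannot be improved by more than $Lr^{q+1}$ within distance $r$, where $L$ is the Lipschitz constant of the $q$-th derivative. With initial gap $\Delta$ and gradient noise level $\sigma$, the optimal number of two-point queries is

$$\tilde\Theta\left(d^{\,q}\,\frac{\Delta}{Lr^{q+1}}\Big(1+\frac{\sigma^2}{L^2r^{2q}}\Big)\right).$$

The lower bound applies to all randomized algorithms, in every dimension above a polylogarithm, and includes exact function values. With exact gradients the optimal dimension factor is $d^{q-1}$, and with exact Hessians it is $d^{q-2}$. The main step is a theorem on tensor PCA: at any constant signal-to-noise ratio, adaptive linear measurements cannot locate a spike of order $q\ge 3$ unless their number is within a polylogarithmic factor of the size of the tensor.

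## 1 INTRODUCTION

Nonconvex optimization from function values has two standard guarantees. One is an oracle complexity for reaching a small gradient. The other is that the method does not stop at a saddle. Anonymous (2027) proves both for ZO-AdaNesterov, an adaptive momentum method. It finds a $\delta$-stationary point with $\mathcal O(d/\delta^2+d\sigma^2/\delta^4)$ evaluations, and it avoids strict saddles almost surely under an excitation condition. A main aim of that work is to reduce the factors $d^2$ and $d^3$ in earlier analyses to $d$.

A saddle is strict when its Hessian has a negative eigenvalue. The first experiment in that paper contains a saddle of another kind. It minimizes $\|\mathcal T-u_1\otimes u_2\otimes u_3\|^2$, whose gradient and Hessian both vanish at the origin. Descent first appears in the third derivative, and products of more factors give saddles of higher order.

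Reading the whole $q$-th derivative takes about $d^q$ evaluations. For $q=2$ this is wasteful, because the power method finds negative curvature with nearly $d$ evaluations. One may hope that adaptivity gives a similar saving at every order. This leads to the following **question**:

*How many function evaluations does it take to avoid saddles that are not strict? Can any method keep the cost linear in the dimension?*

### 1.1 Summary of Our Contributions

We answer the first question up to logarithmic factors, and the second in the negative.

1. **Tight complexity at every order $q\ge3$.** The optimal dimension factor is $d^q$. It multiplies both the number of descent steps and the cost of averaging the noise (Theorems 3.1 and 3.2).
2. **Derivative oracles.** Access to exact derivatives up to order $j\le q$ reduces the factor to $d^{q-j}$ and no further (Theorem 3.3). In particular, nearly dimension-free saddle escape by gradient methods cannot extend to third order.
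3. **Adaptive tensor PCA.** Locating a planted spike requires $\tilde\Omega(d^q)$ adaptive linear measurements, even when they are exact and of arbitrary rank (Theorem 3.5).

| Order of the guarantee | Function values | Gradients | Source |
|---|---|---|---|
| $q=1$ | $\mathcal O(d)$ | $\mathcal O(1)$ | Ghadimi & Lan (2013) |
| $q=2$ | $\tilde{\mathcal O}(d)$ | $\tilde{\mathcal O}(1)$ | Vlatakis-Gkaragkounis et al. (2019); Jin et al. (2017) |
| $q\ge3$ | $\tilde\Theta(d^q)$ | $\tilde\Theta(d^{q-1})$ | **This paper** |

Table 1: Dependence on the dimension for exact oracles, with smoothness constants and a sufficiently small accuracy held fixed.

### 1.2 Related work

**Zeroth-Order Optimization.** The rate linear in $d$ for stationary points appears in Ghadimi & Lan (2013). Xia & Yuan (2026) prove lower bounds in which dimension and accuracy multiply, including a tight one for exact values. Peng et al. (2026) treat objectives of small curvature trace. Vlatakis-Gkaragkounis et al. (2019) and Ren et al. (2023) reach second-order stationary points at a cost nearly linear in $d$. All of these concern $q\le2$.

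**Higher-Order Saddles.** Anandkumar & Ge (2016) find third-order local minima using third derivatives, with polynomial dependence on $d$, and show NP-hardness at order four. Cartis et al. (2020) bound the evaluation complexity at every order, counting a full set of derivative tensors as one evaluation. Karatapanis (2018) determines when stochastic approximation avoids degenerate saddles in one dimension. We know of no earlier lower bound that identifies the dimension exponent for $q\ge3$. Ours is unconditional and allows unlimited computation.

**Query Lower Bounds.** Chaining hidden subproblems is standard (Carmon et al., 2020; Arjevani et al., 2023). Hidden paths in low dimension appear in Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023). Two recent preprints prove that gradient descent is optimal in fixed dimension (arXiv:2612.39689; arXiv:2612.42959). So low-dimensional hardness is not itself new. We build our own path because each of its stages must hold a tensor problem.

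The spiked tensor model is due to Montanari & Richard (2014). Adaptive measurements of spiked matrices are studied by Simchowitz et al. (2018) and Kacham & Woodruff (2023). For tensors, Dudeja & Hsu (2021) consider statistical queries, and Huang et al. (2021) consider polynomial bandits with fresh noise at every query. Our bound also covers exact measurements of one fixed tensor. Its proof uses the likelihood formula of Kailath (1969), together with weak Gaussian side channels, a familiar device in Bayesian inference (Barbier & Macris, 2019).

## 2 SETUP AND ALGORITHMS

### 2.1 Setup

We minimize $f(x)=\mathbb E_\xi F(x,\xi)$ over $\mathbb R^d$. For a tensor, $\|\cdot\|$ is the Euclidean norm of its entries, and $\|\cdot\|_{\rm op}$ is its norm as a multilinear form. The first two assumptions are those under which Anonymous (2027) proves its complexity bounds.

**Assumption 1.** Every $F(\cdot,\xi)$ has an $M$-Lipschitz gradient.

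**Assumption 2.** $\mathbb E_\xi\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for every $x$.

**Assumption 3.** $\nabla^qf$ is $L$-Lipschitz in $\|\cdot\|_{\rm op}$, and $f(0)-\inf f\le\Delta$.

A point $x$ is a **$(q,r)$-local minimizer with slack $K$** if

$$f(x)\le\min_{\|x'-x\|\le r}f(x')+KLr^{q+1}.\tag{1}$$

The default is $K=1$. The tolerance has the size of the Taylor remainder, so (1) is a fixed-radius version of the criteria of Anandkumar & Ge (2016) and Cartis et al. (2020).

- For $q=1$, it is equivalent up to constants to $\|\nabla f(x)\|\le Lr$.
- For $q=2$, it follows from $\|\nabla f(x)\|\le Lr^2/4$ and $\nabla^2f(x)\succeq-(Lr/2)I$.
- In general, it excludes any point where the derivatives of orders $1,\dots,q-1$ vanish and $\nabla^qf(x)[u,\dots,u]\le-2\,q!\,Lr$ for some unit vector $u$.

We write

$$\delta=Lr^q,\qquad T=\frac{\Delta}{Lr^{q+1}},\qquad\Lambda=\log\big(dT(2+\sigma/\delta)\big),$$

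and assume $T\ge1$.

A **two-point query** $(x,x')$ returns $F(x,\xi)$ and $F(x',\xi)$ for one fresh sample $\xi$. A **linear query** returns the exact value of one chosen linear functional of $(f(x),\nabla f(x),\dots,\nabla^qf(x))$ at one chosen point. Algorithms may be adaptive and randomized, and they know all parameters. An algorithm *succeeds* if its output satisfies (1) with probability at least $2/3$ on every admissible instance.

### 2.2 Algorithms

The upper bound comes from fitting a polynomial model. Rescale so that $L=r=1$. This replaces $(\Delta,\sigma,M)$ by $(T,\sigma/\delta,Mr/\delta)$.

Let $\mathcal P$ be the space of polynomials of degree at most $q$ that vanish at $0$, with norm $|p|=\max_{\|u\|\le1}|p(u)|$. Let $\mathcal N$ be a net of the unit ball, and let $\varrho>0$. Both $\varrho$ and the mesh of $\mathcal N$ are small constants depending on $q$. With the Hermite tensors $\mathrm{He}_j$ of Appendix A, set

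$$\mu=\frac{\varrho}{\sqrt d},\qquad \mathcal K_u(\gamma)=\sum_{j=1}^q\frac{\langle u^{\otimes j},\mathrm{He}_j(\gamma)\rangle}{j!\,\mu^j}.$$

**Algorithm 1** (parameters $R,B,b$). Start at $x=0$ and perform the following at most $\lceil3T\rceil+1$ times.

1. Set $p=0$ and repeat this refinement $R$ times.
   - Make $B$ blocks of $b$ queries $(x+\mu\gamma,x+\mu\gamma')$ with independent standard Gaussian $\gamma,\gamma'$.
   - For each query form $V=F(x+\mu\gamma,\xi)-F(x+\mu\gamma',\xi)-p(\mu\gamma)+p(\mu\gamma')$.
   - For $u\in\mathcal N$, let $m(u)$ be the median of the block averages of $V\mathcal K_u(\gamma)$.
   - Add to $p$ a polynomial $p'\in\mathcal P$ minimizing $\max_{u\in\mathcal N}|p'(u)-m(u)|$.
2. Let $u$ minimize $p$ on the unit ball. If $p(u)\ge-1/2$, return $x$. Otherwise replace $x$ by $x+u$.

The algorithm certifies the query complexity. Its computation between queries is exponential in $d$.

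## 3 MAIN RESULTS

**Technical Statement.** The lower bound rests on three ideas.

- **A fixed random background.** We hide a descent direction $v$ in the tensor $v^{\otimes q}$ and add a Gaussian tensor of small operator norm. The background is part of $f$, so repeated queries cannot average it away.
- **A recursion on side information.** Bounding the information gained per query does not suffice, because an adaptive algorithm may amplify what it has learned. At $q=2$ it does. We instead reveal a noisy copy of $v$ of strength $h$ to an observer of a suitably stopped run. If the observer's log-likelihood ratio against pure noise is $\mathcal O(h^2d)$, then without that copy the posterior mean of $v^{\otimes q}$ has squared norm $\mathcal O(h^q)$. The measurements then add only about $h^qd$ to the log-likelihood ratio. For $q\ge3$, this lets us weaken the side information repeatedly until none is left.
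- **One tensor per descent step.** We place $\Omega(T)$ independent tensors in disjoint slots along a hidden path. Every point satisfying (1) lies at the end of the path, and no slot can be skipped.

### 3.1 Complexity with Two-Point Queries

**Theorem 3.1.** *Let $q\ge3$ and suppose that Assumptions 1–3 hold. With suitable parameters, Algorithm 1 succeeds using at most*

$$C_q\,T\,d^{\,q}\Big(1+\frac{\sigma^2}{\delta^2}\Big)\log^2\Big(2+T+\frac{Mr}{\delta}\Big)$$

*two-point queries.*

The proof is in Appendix E. Our main result is the matching lower bound, proved in Appendix D.

**Theorem 3.2.** *For every $q\ge3$ and $K\ge1$ there is $C=C(q,K)$ with the following property. Let $\sigma\ge0$ and suppose that*

$$T\ge C,\qquad M\ge CLr^{q-1},\qquad d\ge\Lambda^C.\tag{2}$$

*Every algorithm that succeeds with slack $K$ under Assumptions 1–3 needs at least*

$$T\,d^{\,q}\Big(1+\frac{\sigma^2}{\delta^2}\Big)\Lambda^{-C}$$

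*two-point queries. This holds even when $f$ is $C^\infty$ and $F(\cdot,\xi)-f$ is affine.*

The first two conditions in (2) hold for all sufficiently small $r$. At $q=1$, the expression $Td^q(1+\sigma^2/\delta^2)$ is the rate of Anonymous (2027). It is tight for every $q\ge3$, whereas its factor $d^2$ at $q=2$ is avoidable (Table 1).

### 3.2 Complexity with Exact Derivatives

**Theorem 3.3.** *Let $q\ge3$, $K\ge1$ and $\sigma=0$, and assume (2). Every successful algorithm needs at least $Td^q\Lambda^{-C}$ linear queries. If one call returns all derivatives of orders $0,\dots,j$, where $j\le q$, then the optimal number of calls lies between $Td^{q-j}\Lambda^{-C}$ and $C_qTd^{q-j}$.*

**Remark 3.4.** A gradient or a Hessian-vector product consists of $d$ linear queries. Third-order local minimization therefore needs $\tilde\Omega(d^2\Delta/(Lr^4))$ of them. The case $j=0$ shows that the factor $d^q$ remains however many evaluations share one sample.

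### 3.3 Adaptive Measurements of a Spiked Tensor

Let $v$ be uniform on $\{\pm D^{-1/2}\}^D$, let $W\in(\mathbb R^D)^{\otimes q}$ have independent standard Gaussian entries, and put

$$Y=\lambda\sqrt D\,v^{\otimes q}+W.$$

A *measurement at noise level $S\ge0$* chooses a tensor $a$ with $\|a\|=1$. It returns $\langle a,Y\rangle+S\zeta$, where $\zeta$ is a fresh standard Gaussian.

**Theorem 3.5.** *Fix $q\ge3$ and $\lambda\ge1$. There are $C=C(q)$ and $D_0=D_0(q,\lambda)$ with the following property. Suppose that $\Gamma\ge\log(D(N+1))$, $D\ge\max\{D_0,\Gamma^C\}$ and*

$$N\le(1+S^2)\,D^q\,\Gamma^{-C}.$$

*Let an algorithm make $N$ adaptive measurements and output at most $N$ unit vectors. With probability at least $0.9$, every output $w$ satisfies $|\langle w,v\rangle|<1/16$.*

The proof is in Appendix B.

**Remark 3.6.** Consider the rank-one decomposition loss for the target $Y/(\lambda\sqrt D)$, with its constant term removed. For large $\lambda$, this target is close to rank one in operator norm. An exact loss evaluation is one measurement. Recovering a factor thus takes $\tilde\Omega(D^q)$ evaluations, although there are only $qD$ parameters.

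## 4 CONCLUSION

The near-linear cost of zeroth-order saddle escape is special to strict saddles. From order three on, reading the whole top derivative at every descent step is optimal up to logarithmic factors. Our bounds concern the fixed-radius criterion (1) in the worst case. We have not determined whether the logarithms are needed, or which structural assumptions restore a cost linear in $d$.

# APPENDIX

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and may change from line to line. Auxiliary notation in Appendix B is local to that appendix.

## A CLASSICAL LEMMAS

The symmetric Hermite tensors are defined by $e^{\langle u,z\rangle-\|u\|^2/2}=\sum_k\langle u^{\otimes k},\mathrm{He}_k(z)\rangle/k!$.

**Lemma A.1** (see Janson, 1997). *Let $\gamma$ be a standard Gaussian vector and let $k\ge1$.*

1. *$\mathbb E\,\mathrm{He}_k(z+\gamma)=z^{\otimes k}$.*
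2. *$\mathbb E[\phi(\gamma)\mathrm{He}_k(\gamma)]=\mathbb E\nabla^k\phi(\gamma)$ for $\phi\in C^k$ with polynomially growing derivatives.*
3. *If $X$ is symmetric with $\|X\|\le1$, then $\Xi=\langle X,\mathrm{He}_k(\gamma)\rangle$ satisfies $\mathbb E\exp(c_k|\Xi|^{2/k})\le2$, where $c_k>0$ depends only on $k$.*

Part 3 follows from $\mathbb E\Xi^2\le k!$ and the hypercontractive inequality $\|\Xi\|_{L^p}\le(p-1)^{k/2}\|\Xi\|_{L^2}$ for $p\ge2$.

**Lemma A.2.** *Let $p\ge1$.*

1. *If $\mathbb Ee^{\xi}\le2$, then $\|\xi^+\|_{L^p}\le2p$.*
2. *For a nonnegative process $\xi_s$ and a filtration $\mathcal F_s$,*
$$\Big\|\int\mathbb E[\xi_s\mid\mathcal F_s]\,ds\Big\|_{L^p}\le p\,\Big\|\int\xi_s\,ds\Big\|_{L^p}.$$

*Proof.* For part 1, integrate $\mathbb P(\xi>u)\le2e^{-u}$. For part 2, the case $p=1$ is an equality. For $p>1$ and $\Psi\ge0$,

$$\mathbb E\Big[\Psi\int\mathbb E[\xi_s\mid\mathcal F_s]\,ds\Big]\le\mathbb E\Big[\sup_s\mathbb E[\Psi\mid\mathcal F_s]\int\xi_s\,ds\Big].$$

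Apply Hölder's inequality and Doob's maximal inequality in the dual exponent. □

## B PROOF OF THEOREM 3.5

We may fix the random seed of the algorithm. Put $\beta=\lambda\sqrt D$. Throughout, $D$ is large in terms of $q$ and $\lambda$.

### B.1 Whitening and stopping

Let $a_t$ be the $t$-th measurement and $y_t$ its result. Starting from $\Sigma_0=I$ and $\hat Y_0=0$, define

$$n_t=\big(\langle a_t,\Sigma_{t-1}a_t\rangle+S^2\big)^{1/2},\qquad A_t=\frac{\Sigma_{t-1}a_t}{n_t},\qquad o_t=\frac{y_t-\langle a_t,\hat Y_{t-1}\rangle}{n_t},$$

$$\Sigma_t=\Sigma_{t-1}-A_tA_t^\top,\qquad\hat Y_t=\hat Y_{t-1}+o_tA_t.$$

If $n_t=0$, take $A_t=0$ and let $o_t$ be an independent standard Gaussian.

By induction and Gaussian conditioning, the law of $Y$ given $v$ and the first $t$ results is $\mathcal N(\hat Y_t+\beta\Sigma_tv^{\otimes q},\Sigma_t)$. Hence, given $v$ and the past, $o_t\sim\mathcal N(\beta\langle A_t,v^{\otimes q}\rangle,1)$. The results are recoverable from the $o_t$, and $A_t$ is a function of $o_1,\dots,o_{t-1}$.

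Since $0\preceq\Sigma_t\preceq I$, we have $\|A_t\|^2\le1/(1+S^2)$. Thus $P_t=\sum_{s\le t}A_sA_s^\top$ satisfies

$$0\preceq P_t\preceq I,\qquad\|P_t\|^2\le\operatorname{tr}P_t\le\frac N{1+S^2}.\tag{3}$$

We realize $o_t$ as $X_t-X_{t-1}$, where $B$ is a Brownian motion and

$$dX_s=b_s(v)\,ds+dB_s,\qquad b_s(w)=\beta\langle A_{\lfloor s\rfloor+1},w^{\otimes q}\rangle.$$

The likelihood of a candidate $w$ relative to Wiener measure is

$$\mathcal E_s(w)=\exp\Big(\int_0^sb_u(w)\,dX_u-\frac12\int_0^sb_u(w)^2\,du\Big).$$

Set

$$\kappa=1+5\log q,\qquad h_0=\Gamma^{-3\kappa},\qquad\varepsilon=h_0^3.$$

We prove the theorem with exponent $(q+20)\kappa$. Define

$$e_t(w)=\langle w^{\otimes q},P_tw^{\otimes q}\rangle,\qquad\tau(w)=\max\{t\in\{0,\dots,N\}:e_t(w)\le\varepsilon\},\qquad\tau=\tau(v).$$

The event $\{\tau(w)>s\}$ is determined by $w$ and the path up to time $s$. Call $\mathcal R=(\tau,X_{\cdot\wedge\tau})$ the *record*. Our goal is to show that $\tau=N$ with high probability.

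### B.2 Side information

Put $h_*=(\Gamma^\kappa/D)^{1/2}$, which is less than $h_0$. Define $h_{j+1}=\max\{h_j^{5/4},h_*\}$, and let $m$ be the first index with $h_m=h_*$. Then $m\le1+5\log\log D$.

Let $p_j=2q^{m-j+1}$. Since $p_0\le2q^2(\log D)^{5\log q}\le\Gamma^\kappa$, we have for $0\le j\le m$

$$\max\{p_j,\log(N+1)\}\le\Gamma^\kappa\le h_j^2D,\qquad\sum_{i\ge j}h_i\le3h_j\le1.\tag{4}$$

Let $Z_j=\sqrt{h_jD}\,v+\gamma_j$, with new independent standard Gaussian vectors $\gamma_j$. The algorithm does not see them. Define

$$\mathcal G_j=\sigma(\mathcal R,Z_j,\dots,Z_m),\qquad\mathcal G_{m+1}=\sigma(\mathcal R),\qquad\mu_j^{(k)}=\mathbb E[v^{\otimes k}\mid\mathcal G_j].$$

Let $\mathbb Q_j$ be the reference law of $(\mathcal R,Z_j,\dots,Z_m)$ under which $\tau$ is uniform on $\{0,\dots,N\}$, $X$ is a Brownian motion, and the $Z_i$ are standard Gaussian, all independently. Let $I_j$ be the logarithm of the density of the true law with respect to $\mathbb Q_j$. All $L^p$ norms below are taken under the true law.

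The next two lemmas bound $I_j$ and the posterior moments in terms of each other.

**Lemma B.1.** *For $0\le j\le m$ and $p=p_j$,*

$$\|I_j^+\|_{L^p}\le C_1h_j^2D+p\beta^2\min\Big\{\varepsilon,\ \big\|\,\|\mu_j^{(q)}\|^2\big\|_{L^p}\Big\},$$

*where $C_1$ is an absolute constant.*

*Proof.* Write $Z=(Z_j,\dots,Z_m)$. We treat the density of $Z$ first, and then that of $\mathcal R$ given $Z$.

**Step 1: the side information.** Let $h=\sum_{i\ge j}h_i$ and $\zeta=h^{-1/2}\sum_{i\ge j}\sqrt{h_i}Z_i$. Then $\zeta$ is $\sqrt{hD}\,v$ plus a standard Gaussian vector. The log-density of $Z$ is

$$\sum_{l=1}^D\Big(\log\cosh(\sqrt h\,\zeta_l)-\frac h2\Big)\le\frac h2\big(\|\zeta\|^2-D\big).$$

By Gaussian and chi-square moment bounds, the right side has $L^p$ norm at most $Ch(hD+\sqrt{pD}+p)$. By (4), this is at most $Ch_j^2D$.

**Step 2: the record.** Let $\pi$ be the law of $v$ given $Z$, and put

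$$U_s=\sum_w\pi(w)\mathbf 1_{\{\tau(w)>s\}}\mathcal E_s(w),\qquad U_{0-}=1.$$

The conditional density of $\mathcal R$ is

$$(N+1)\sum_w\pi(w)\mathbf 1_{\{\tau(w)=\tau\}}\mathcal E_\tau(w)\le(N+1)U_{\tau-}.$$

Let $\mathcal F_s$ be generated by $Z$ and by $(X_{u\wedge\tau},\mathbf 1_{\{\tau\le u\}})_{u\le s}$. On $\{\tau>s\}$, the summands of $U_s$ divided by $U_s$ form the posterior of $v$ given $\mathcal F_s$. Set

$$\hat b_s=\mathbf 1_{\{s<\tau\}}\mathbb E[b_s(v)\mid\mathcal F_s],\qquad J=\int_0^N\hat b_s^2\,ds.$$

Before $\tau$ and between integers, Itô's formula gives $d\log U_s=\hat b_s\,dX_s-\frac12\hat b_s^2\,ds$. At integers, $U$ can only jump down. The process $\hat B_s=X_{s\wedge\tau}-\int_0^s\hat b_u\,du$ is a continuous $\mathcal F_s$-martingale with quadratic variation $s\wedge\tau$. Therefore

$$\log U_{\tau-}\le J+\Big(\int\hat b\,d\hat B-\frac J2\Big).$$

The exponential of the bracket has mean at most one, so its positive part has $L^p$ norm at most $2p$. By (4), both $2p$ and $\log(N+1)$ are $\mathcal O(h_j^2D)$.

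**Step 3: the drift.** Conditional Jensen gives $\hat b_s^2\le\mathbb E[\xi_s\mid\mathcal F_s]$ for either choice

$$\xi_s=\mathbf 1_{\{s<\tau\}}b_s(v)^2\qquad\text{or}\qquad\xi_s=\mathbf 1_{\{s<\tau\}}\beta^2\langle A_{\lfloor s\rfloor+1},\mu_j^{(q)}\rangle^2.$$

The second choice is valid because $\mathcal F_s\subset\mathcal G_j$ and $\mathbf 1_{\{s<\tau\}}A_{\lfloor s\rfloor+1}$ is $\mathcal F_s$-measurable. The first integrates to at most $\beta^2\varepsilon$ by the definition of $\tau$. The second integrates to at most $\beta^2\|\mu_j^{(q)}\|^2$ because $P_\tau\preceq I$. Lemma A.2 now bounds $\|J\|_{L^p}$ as required. □

**Lemma B.2.** *For $0\le j\le m$, $k\in\{q,2q\}$ and $p\ge1$,*

$$\big\|\,\|\mu_{j+1}^{(k)}\|^2\big\|_{L^p}\le C\left(\frac{\|I_j^+\|_{L^{kp}}+kp}{h_jD}\right)^k.$$

*Proof.* Write $\mu=\mu_{j+1}^{(k)}$ and $\Xi=\langle\mu/\|\mu\|,\mathrm{He}_k(Z_j)\rangle$, with $\Xi=0$ if $\mu=0$. The vector $\gamma_j$ is independent of $(v,\mathcal G_{j+1})$, so Lemma A.1 gives

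$$\mathbb E[\Xi\mid\mathcal G_{j+1}]=(h_jD)^{k/2}\|\mu\|.$$

Under $\mathbb Q_j$, the vector $Z_j$ is standard Gaussian and independent of $\mathcal G_{j+1}$. A change of measure and Lemma A.1 give

$$\mathbb E\exp\big(c_k|\Xi|^{2/k}-I_j\big)\le\mathbb E_{\mathbb Q_j}\exp\big(c_k|\Xi|^{2/k}\big)\le2.$$

By Lemma A.2, $\||\Xi|^{2/k}\|_{L^{kp}}\le C(\|I_j^+\|_{L^{kp}}+kp)$. Finally, conditional Jensen yields

$$(h_jD)^k\big\|\,\|\mu\|^2\big\|_{L^p}\le\|\Xi^2\|_{L^p}=\big\||\Xi|^{2/k}\big\|_{L^{kp}}^k.\qquad\square$$

### B.3 Conclusion

**Step 1: removing the side information.** We claim that

$$\|I_j^+\|_{L^{p_j}}\le(C_1+1)h_j^2D\qquad(0\le j\le m).\tag{5}$$

For $j=0$, use Lemma B.1 and $p_0\beta^2\varepsilon\le\lambda^2\Gamma^{-2\kappa}h_0^2D\le h_0^2D$.

Suppose that (5) holds for some $j<m$. Since $qp_{j+1}=p_j$, Lemma B.2 and (4) give $\|\,\|\mu_{j+1}^{(q)}\|^2\|_{L^{p_{j+1}}}\le Ch_j^q$. Because $q\ge3$,

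$$h_j^q\le h_j^3\le h_0^{1/2}h_{j+1}^2.$$

This is the only place where the proof uses $q\ge3$. The last term in Lemma B.1 at index $j+1$ is thus at most

$$C\lambda^2\Gamma^\kappa h_0^{1/2}h_{j+1}^2D=C\lambda^2\Gamma^{-\kappa/2}h_{j+1}^2D\le h_{j+1}^2D.$$

This proves (5).

**Step 2: the run is not stopped.** Apply Lemma B.2 with $j=m$, $k=2q$ and $p=1$, noting that $p_m=2q$. We obtain

$$\mathbb E\big\|\mathbb E[v^{\otimes2q}\mid\mathcal R]\big\|^2\le Ch_*^{2q}=C(\Gamma^\kappa/D)^q.$$

The matrix $P=P_{(\tau+1)\wedge N}$ is a function of $\mathcal R$. If $\tau<N$, then $\langle P,v^{\otimes2q}\rangle>\varepsilon$. Markov's inequality, Cauchy–Schwarz and (3) give

$$\mathbb P(\tau<N)\le\frac1\varepsilon\,\mathbb E\big\langle P,\mathbb E[v^{\otimes2q}\mid\mathcal R]\big\rangle\le C\Gamma^{9\kappa}\Big(\frac N{1+S^2}\Big)^{1/2}\Big(\frac{\Gamma^\kappa}D\Big)^{q/2}\le C\Gamma^{-\kappa}.$$

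**Step 3: an unstopped run fails.** Let $H$ be the event that some output has overlap at least $1/16$ with $v$ in absolute value. Let $\mathbb Q$ make $X$ a Brownian motion independent of $v$. By Hoeffding's inequality, $\mathbb Q(H)\le2Ne^{-D/512}$.

The variable $\mathcal E_N(v)^2$ is the exponential martingale with drift $2b(v)$ multiplied by $e^{\beta^2e_N(v)}$. Hence $\mathbb E_{\mathbb Q}[\mathcal E_N(v)^2\mathbf 1_{\{e_N(v)\le\varepsilon\}}]\le e^{\beta^2\varepsilon}$, and

$$\mathbb P(H,\ \tau=N)\le\big(2Ne^{\lambda^2\varepsilon D-D/512}\big)^{1/2}.$$

As $D\to\infty$, we have $\varepsilon\to0$ and $\log N\le\Gamma=o(D)$. The bounds in Steps 2 and 3 therefore sum to less than $0.1$ for large $D$. □

## C THE HARD FUNCTIONS

Write $x=(t,z,y)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$, and fix an integer $n\ge1$. The coordinate $t$ acts as a clock. Increasing it lowers the function only near a hidden curve in $z$. The descent can stall once in each of $n$ time slots, and a tensor problem in $y$ provides the way forward.

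### C.1 A hidden path

Fix a smooth $\vartheta$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative on $(0,1)$. Put $\Theta(t)=\int_{-\infty}^t\vartheta$. For a ball $b=(c,\rho)$, let

$$\Phi_b(z)=\vartheta(2-\|z-c\|/\rho).$$

Write $(c,\rho)\preceq(c',\rho')$ if $\|c-c'\|\le(\rho'-\rho)/2$. This relation is transitive. It implies that the dilates of the two balls by any common factor at least one are nested. In particular, $\Phi_{(c,\rho)}\le\Phi_{(c',\rho')}$.

Let $k_1,k_2,\dots\in\mathbb R^D$ be unit vectors, called *keys*, and set $k_i=0$ for $i\le0$. For each level $\ell\ge0$, define the following functions of $t$:

$$i_\ell=40^\ell\Big\lfloor\frac t{240\cdot40^\ell}\Big\rfloor,\qquad a_\ell=\frac{t-240\,i_\ell}{40^\ell}\in[0,240).$$

If $i_\ell\ge1$, put $u_\ell=\vartheta(a_\ell-2)$ and $s_\ell=\vartheta(a_\ell-4)$. Otherwise put $u_\ell=s_\ell=1$. Define

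$$c_\ell=8\sum_{m\ge\ell}20^m\big((1-s_m)k_{i_m-40^m}+s_mk_{i_m}\big),\qquad c_{-1}=c_0+\tfrac8{20}k_{i_0},$$

and $b_\ell=(c_\ell,20^\ell)$ for $\ell\ge-1$. For $\ell\ge0$, let

$$\tilde b_\ell=(1-s_\ell)b_{\ell-1}+s_\ell b_\ell,\qquad w_\ell=(1-u_\ell)\Phi_{b_\ell}+u_\ell\Phi_{\tilde b_\ell}.$$

While $a_\ell\in[2,3]$, the bump $w_\ell$ fades into the smaller bump inside it. While $a_\ell\in[4,5]$, it grows back to full size and moves along the new key. Outside $[2,5]$ it equals $\Phi_{b_\ell}$. Thus $c_\ell$ and $w_\ell$ are smooth for $\ell\ge0$.

Since $\|c_{\ell-1}-c_\ell\|\le8\cdot20^{\ell-1}$,

$$b_{\ell-1}\preceq\tilde b_\ell\preceq b_\ell,\qquad\Phi_{b_{\ell-1}}\le w_\ell\le\Phi_{b_\ell}.\tag{6}$$

For $\ell\ge1$, the timing gives

$$i_\ell\ge1,\ a_\ell\in[1,5]\quad\Longrightarrow\quad i_{\ell-1}=i_\ell,\ \ u_{\ell-1}=s_{\ell-1}=1,\tag{7}$$

because then $a_{\ell-1}=40a_\ell\in[40,200]$.

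Let $\tau_0=\Theta(t)$. For $\ell\ge1$, let $\tau_\ell=240i$, where $i$ is the largest positive multiple of $40^\ell$ with $240i+3.5\cdot40^\ell\le t$. Set $\tau_\ell=0$ if there is none. The weights $h_\ell=\tau_\ell-\tau_{\ell+1}$ satisfy $0\le h_\ell\le C\,40^\ell$, and $h_0\ge1$ for $t\ge2$. With $t_*=240n+5$, define

$$g(t,z)=-t+2\Theta(t-t_*)+2\sum_{\ell\ge0}h_\ell(t)\big(1-w_\ell(t,z)\big).$$

All sums above are locally finite.

**Lemma C.1.** *The following hold with constants independent of $D$, $n$ and the keys.*

1. *The function $g$ is smooth, $g\ge-t_*-1$, and $\|\nabla^jg\|_{\rm op}\le C$ for $2\le j\le q+1$.*
2. *The function $g(t,\cdot)$ is nondecreasing along rays from $c_{-1}$.*
3. *There is $c_*>0$ such that $t\ge2$ and $\|\nabla g(t,z)\|<c_*$ imply $\|z-c_0\|\le2$ and either $t\in[t_*,t_*+1]$ or*
$$1\le i_0\le n,\qquad a_0\in[2,3],\qquad\|z-c_{-1}\|\ge1/20.\tag{8}$$

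*Proof.* **Part 1.** For $\ell\ge1$, the coefficient of the step function $\tau_\ell$ in $g$ is $2(w_{\ell-1}-w_\ell)$. By (7), it vanishes for $a_\ell\in[3,4]$, which is a neighborhood of each jump. So $g$ is smooth. The lower bound follows from $h_\ell\ge0$.

For $j\ge1$, the $j$-th time derivative of $c_\ell$ has norm at most $C\sum_{m\ge\ell}20^m40^{-jm}\le C\,20^{\ell(1-j)}$. The same bound holds for the center and radius of $\tilde b_\ell$ wherever that ball is used. Hence $\|\nabla^jw_\ell\|_{\rm op}\le C\,20^{-j\ell}$. Since $\sum_\ell40^\ell20^{-j\ell}$ converges for $j\ge2$, the derivative bounds follow.

**Part 2.** Each ball $b=(c,\rho)$ in (6) has $\|c-c_{-1}\|\le\rho/2$. Where $\nabla\Phi_b(z)\ne0$ we have $\|z-c\|\ge\rho$, so the cosine of the angle between $z-c$ and $z-c_{-1}$ is at least $1/3$. The derivative of $g$ along the ray from $c_{-1}$ is therefore at least $2G/3$, where

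$$G=\sum_\ell h_\ell\big((1-u_\ell)\|\nabla_z\Phi_{b_\ell}\|+u_\ell\|\nabla_z\Phi_{\tilde b_\ell}\|\big)\ge0.$$

**Part 3.** Centers and radii move at bounded speed, so $|\partial_t\Phi_b|\le C\|\nabla_z\Phi_b\|$. Also, $\tilde b_\ell=b_{\ell-1}$ during a fade. For $t\ge2$, this gives

$$\big|\partial_tg+1-2\vartheta(t-t_*)-2(1-w_0)-Q\big|\le CG\le C\|\nabla_zg\|,$$

where

$$Q=2\sum_{\ell:\,0<u_\ell<1}h_\ell u_\ell'\,(\Phi_{b_\ell}-\Phi_{b_{\ell-1}}).$$

Since $0\le h_\ell u'_\ell\le C$, telescoping gives $0\le Q\le C(1-\Phi_{b_{-1}})$. If $u_0\in\{0,1\}$, it also gives $Q\le C(1-\Phi_{b_0})\le C(1-w_0)$.

For small $c_*$, the hypothesis implies

$$\tfrac12\le2\vartheta(t-t_*)+2(1-w_0)+Q\le\tfrac32.$$

The upper inequality gives $t\le t_*+1$ and $w_0\ge1/4$, and hence $\|z-c_0\|\le2$.

Suppose that $t<t_*$. The lower inequality gives $\Phi_{b_{-1}}(z)<1$, so $\|z-c_{-1}\|\ge1/20$. If $u_0\in\{0,1\}$, it also gives $w_0\le1-c$. In that case $w_0$ is a single bump of radius at most one, with value in $[1/4,1-c]$. Its gradient is bounded below by a positive constant, and so is $G$ because $h_0\ge1$. This is impossible for small $c_*$. Hence $0<u_0<1$, and (8) follows. □

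### C.2 Adding the tensors

For $1\le i\le n$, take a unit vector $v_i$ and a tensor $W_i$. Call these data *valid* if $\|W_i\|_{\rm op}\le C_W\sqrt D$ for every $i$. We choose $C_W=C_W(q)$ so that a standard Gaussian tensor violates this bound with probability at most $e^{-D}$; a net argument gives such a constant.

For $\eta\in[0,1]$, define

$$Y_i=v_i^{\otimes q}+\frac\eta{\sqrt D}W_i,\qquad\chi_i(x)=\vartheta(t-240i-1)\,\vartheta(240i+4-t)\,\Phi_{(c_0,2)}(z)\,\Phi_{(0,2)}(y),$$

$$H_i(x)=\langle Y_i,y^{\otimes q}\rangle+20\,\vartheta\big(2^{q+1}\langle v_i,y\rangle^q-1\big)\big(9-\|z-c_{-1}\|^2\big).$$

The second summand of $H_i$ reveals the key $k_i$. It vanishes when $|\langle v_i,y\rangle|\le1/4$. The hard function is

$$\bar f(x)=g(t,z)+\varepsilon_0\Big[\sqrt{1+\|z\|^2}+C_V\Theta(\|y\|-1)-\sum_{i=1}^n\chi_i(x)H_i(x)\Big].$$

The $\chi_i$ have disjoint supports. We choose the constants using $\eta=0$. First take $C_V\ge1+\sup\|\nabla_y(\chi_iH_i)\|$. Then take $\varepsilon_0\in(0,1]$ so that $\|\nabla(\bar f-g)\|\le c_*/2$. Both depend only on $q$. Let

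$$\mathcal Z=\{x:t\in[t_*,t_*+1],\ \|z-c_0\|\le2\}.$$

**Lemma C.2.** *There is $L_0=L_0(q)$, and for each $K\ge1$ there are $r_0,\eta\in(0,1]$ depending only on $q$ and $K$, such that for all valid data:*

1. *$\|\nabla^j\bar f\|_{\rm op}\le L_0$ for $2\le j\le q+1$, and $\bar f(0)-\inf\bar f\le L_0n$.*
2. *Every $x\notin\mathcal Z$ has a point $x'$ within distance $r_0$ with $\bar f(x')<\bar f(x)-KL_0r_0^{q+1}$.*

*Proof.* Part 1 follows from Lemma C.1 and $\|Y_i\|_{\rm op}\le1+C_W$, uniformly over $\eta\le1$.

For part 2, first let $\eta=0$. We show that every $x\notin\mathcal Z$ admits a decrease of at least $c\rho^q$ within distance $\rho$, for all $\rho$ below a positive constant. By the Hessian bound, this holds wherever $\|\nabla\bar f\|$ is at least a positive constant.

Suppose that $t\le2$. Then $g=-t+2\Theta(t)(1-\Phi_{(0,1)}(z))$ and all $\chi_i$ vanish. If $\|z\|\le1$, then $\partial_t\bar f=-1$. Otherwise the radial derivative in $z$ is at least $\varepsilon_0/\sqrt2$.

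Suppose that $t\ge2$. Then $\|\nabla\bar f\|\ge c_*/2$ unless $\|z-c_0\|\le2$ and (8) hold. In that remaining situation, put $i=i_0$ and $s=\langle v_i,y\rangle$. There are three cases.

- **$\|y\|\ge2$.** The radial derivative in $y$ is at least $\varepsilon_0$, by the choice of $C_V$.
- **$\|y\|<2$ and $s^q\ge2^{-q}$.** Here $\chi_i=1$ and $\nabla\chi_i=0$. By Lemma C.1, the derivative in $z$ along the ray from $c_{-1}$ is at least $\varepsilon_0(40\|z-c_{-1}\|-1)\ge\varepsilon_0$.
- **$\|y\|<2$ and $s^q<2^{-q}$.** Then $s<1/2$. For even $q$ we may assume $s\ge0$, since replacing $v_i$ by $-v_i$ changes nothing. Move $y$ to $y'=y+(\rho/3)(v_i-y)$. This step has length at most $\rho$, and $\|y'\|\le\max\{1,\|y\|\}$. So $\chi_i$ remains $1$ and $\Theta(\|y\|-1)$ does not increase. The value $s$ grows by at least $\rho/6$, so $s^q$ grows by at least $(\rho/12)^q$. The second summand of $H_i$ does not decrease, because $\|z-c_{-1}\|<3$. Hence $\bar f$ falls by at least $\varepsilon_0(\rho/12)^q$.

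Now choose $r_0$ so small that $cr_0^q/2>KL_0r_0^{q+1}$. Restoring $\eta$ changes $\bar f$ uniformly by at most $C\eta$. Choose $\eta>0$ with $C\eta\le cr_0^q/4$. □

### C.3 What is visible before slot $i$ is solved

For a level with $i_\ell\ge1$, we assign labels as follows.

- If $a_\ell\le4$, the ball $b_\ell$ is *active* with label $i_\ell-40^\ell$.
- If $a_\ell\ge1$, the ball $\tilde b_\ell$ is *active* with label $i_\ell$.

Levels with $i_\ell\le0$ have one active ball, centered at $0$, with label $0$. The function $g$ and the cutoffs $\chi_j$ use only active balls.

**Lemma C.3.** *An active ball $(c,\rho)$ with label $j\ge1$ has $c=\alpha k_j+\sum_{l<j}\alpha_lk_l$, where the coefficients depend only on $t$ and $\alpha\ge8\rho$. An active ball with label $0$ is centered at $0$.*

*Proof.* All coefficients in the definition of the centers are nonnegative.

Consider $b_\ell$ with $a_\ell\le4$. Level $\ell$ contributes $8\cdot20^\ell k_j$. A level $m>\ell$ has $i_m\le i_\ell$, so $i_m-40^m<j$. It contributes a nonzero multiple of $k_{i_m}$ only if $a_m>4$. That forces $i_m<i_\ell$, and hence $i_m\le j$.

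Consider $\tilde b_\ell$ with $a_\ell\ge1$. Coarser levels use indices at most $j=i_\ell$. By (7), or by the definition of $c_{-1}$ when $\ell=0$, its center is $c_\ell+8(1-s_\ell)20^{\ell-1}k_j$. The coefficient of $k_j$ is at least $8(s_\ell20^\ell+(1-s_\ell)20^{\ell-1})=8\rho$. □

Fix $i\in\{1,\dots,n\}$, and call $\{240i\le t<240(i+1)\}$ *slot $i$*. Define two sets.

- $\mathcal X_i'$ consists of the points with $\|z-c\|\le4\rho$ for some active ball $(c,\rho)$ of label at least $i$.
- $\mathcal X_i''$ consists of the points in slot $i$ with $\|y\|\le4$ and $|\langle v_i,y\rangle|\ge1/4$.

By (6), membership in $\mathcal X_i'$ is decided by the largest of the balls in question, and which ball this is depends only on $t$. Moreover $\mathcal Z\subset\mathcal X_i'$, since $\tilde b_0=b_0$ has label $n$ on $[t_*,t_*+1]$.

Form $f^{[i]}$ from $\bar f$ by three deletions. Replace by zero the bumps in $g$ of label at least $i$. Remove $\chi_jH_j$ for $j>i$. Remove the second summand of $H_i$. The result is smooth, because labels agree across the jumps of $i_\ell$ and $\tau_\ell$.

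Each $\chi_j$ is supported in the fourfold dilate of a ball of label $j-1$. Therefore

$$\bar f=f^{[i]}\ \text{ near every point outside }\mathcal X_i'\cup\mathcal X_i''.\tag{9}$$

By Lemma C.3,

$$f^{[i]}(x)=f^{[i]}_0(x)+\langle Y_i,a(x)\rangle,\qquad a(x)=-\varepsilon_0\chi_i(x)\,y^{\otimes q},\tag{10}$$

where $f_0^{[i]}$ and $a$ depend only on data of index less than $i$. In the Euclidean norm, $a$ is bounded by $C$ and is $C$-Lipschitz. It vanishes outside a ball about $0$ whose radius $R_n\ge1$ depends only on $n$.

## D PROOF OF THEOREM 3.2 AND OF THE LOWER BOUNDS IN THEOREM 3.3

In this appendix, constants may also depend on $K$.

**Step 1: the random instance.** Let $D=\lfloor(d-1)/2\rfloor$, and ignore the extra coordinate if $d$ is even. Put $n=\lfloor r_0^{q+1}T\rfloor$. Draw all $k_i$ and $v_i$ uniformly from $\{\pm D^{-1/2}\}^D$ and all $W_i$ as standard Gaussian tensors, independently. The data are valid with probability at least $1-ne^{-D}$.

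For a standard Gaussian $\xi=(\xi_0,\xi_1)\in\mathbb R\times\mathbb R^{2D+1}$, set

$$\bar F(x,\xi)=\bar f(x)+\nu\big(R_n\xi_0+\langle\xi_1,x\rangle\big),\qquad\nu=\frac{L_0r_0^q\,\sigma}{\delta\sqrt d},$$

$$F(x,\xi)=\frac L{L_0}\Big(\frac r{r_0}\Big)^{q+1}\bar F\Big(\frac{r_0x}r,\xi\Big).$$

For valid data, Lemma C.2 and (2) give Assumptions 1–3. After rescaling, every point satisfying (1) lies in $\mathcal Z$. We work with $\bar F$ from now on.

Suppose that an algorithm succeeds with $N\le Td^q(1+\sigma^2/\delta^2)\Lambda^{-C}$ two-point queries, where $C$ is sufficiently large.

**Step 2: a slot with few queries.** Let $N_i$ count the queries having a point in slot $i$. Since $\sum_iN_i\le2N$, some fixed $i\le n$ has $\mathbb EN_i\le2N/n$. For $N_0=\lceil20N/n\rceil$, Markov's inequality gives

$$\mathbb P(N_i>N_0)\le0.1.$$

Define the *simulated run* by replacing $\bar f$ with $f^{[i]}$, keeping the same noise and seed. Abort it if it attempts more than $N_0$ queries meeting slot $i$.

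If the real run outputs a point of $\mathcal Z$, then one of its query or output points is the first to lie in $\mathcal X_i'\cup\mathcal X_i''$. If also $N_i\le N_0$, then by (9) the simulated run produces that point too.

**Step 3: the simulation misses $\mathcal X_i'$.** The simulated run is independent of $(k_j)_{j\ge i}$. By Lemma C.3, a given point of that run lies in $\mathcal X_i'$ only if $\|k_j-w\|\le1/2$. Here $j\ge i$ is determined by the point, and $w$ is determined by the point and the keys of index less than $j$.

This event implies $\langle k_j,w/\|w\|\rangle\ge1/2$, so Hoeffding's inequality bounds its conditional probability by $e^{-D/8}$. The total over all points is at most $(2N+1)e^{-D/8}$, which is below $0.01$ by (2).

**Step 4: the simulation misses $\mathcal X_i''$.** We implement the simulated run using measurements of $Y_i$. By (10), only queries meeting slot $i$ depend on $Y_i$.

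Consider a query $(x,x')$ with $a(x)\ne0$, so that $\|x\|\le R_n$. For real $\alpha,\alpha'$,

$$\begin{aligned}\|\alpha a(x)+\alpha'a(x')\|&\le C|\alpha+\alpha'|+C\|\alpha'(x'-x)\|\\&\le CR_n|\alpha+\alpha'|+C\|\alpha x+\alpha'x'\|.\end{aligned}$$

The same combination of the two noise values has variance

$$\nu^2\big(R_n^2(\alpha+\alpha')^2+\|\alpha x+\alpha'x'\|^2\big).$$

Thus the noise covariance dominates $(c\nu)^2$ times the Gram matrix of $a(x),a(x')$.

Measure $Y_i$ along an orthonormal basis of the span of these two tensors, with fresh noise of standard deviation $c\nu$. Form the two required linear combinations, and add independent Gaussian noise with the remaining covariance. This reproduces the law of the simulated reply.

Multiplying $Y_i$ by $\sqrt D/\eta$ gives the model of Theorem 3.5, with

$$\lambda=1/\eta,\qquad S=c\nu\sqrt D/\eta\ge c'\sigma/\delta.$$

We use at most $2N_0$ measurements. As output, take the vectors $y/\|y\|$ for the at most $2N_0$ query points in slot $i$ with $y\ne0$. If $C$ is large enough, the hypotheses of Theorem 3.5 hold with $\Gamma$ a fixed multiple of $\Lambda$. A point of $\mathcal X_i''$ gives an overlap of at least $1/16$, so the probability of querying one is at most $0.1$.

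**Step 5: conclusion.** By Steps 2–4, the real output lies in $\mathcal Z$ with probability at most $0.21$. Success requires probability at least $\frac23(1-ne^{-D})>0.6$. This contradiction proves Theorem 3.2.

For linear queries take $\nu=0$. By (9), all derivatives of $\bar f$ and $f^{[i]}$ agree outside $\mathcal X_i'\cup\mathcal X_i''$. By (10), a linear query to $f^{[i]}$ needs at most one exact measurement of $Y_i$, and none outside slot $i$. The same argument therefore applies with $S=0$. A call returning all derivatives through order $j$ can be replaced by at most $(d+1)^j$ linear queries. This gives the lower bounds in Theorem 3.3. □

## E PROOF OF THEOREM 3.1 AND OF THE UPPER BOUND IN THEOREM 3.3

We use the normalization $L=r=1$ of Section 2.2.

Restrict $p\in\mathcal P$ to lines through $0$ and use polarization. This shows that each coefficient tensor of $p$ has operator norm at most $C|p|$. Consequently,

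$$\|\nabla p(u)\|\le C|p|(1+\|u\|)^{q-1}.\tag{11}$$

We may therefore choose $\mathcal N$ with at most $e^{Cd}$ points so that $|p|\le2\max_{u\in\mathcal N}|p(u)|$ on $\mathcal P$.

Fix the current point $x$ and model $p$. Let $p^*$ be the Taylor polynomial of degree $q$ of $f(x+\cdot)-f(x)$, and put $E=|p^*-p|$. For $j\le q$, the $j$-th derivative of the remainder at $u$ has operator norm at most $\|u\|^{q+1-j}$.

**Step 1: bias.** The kernel $\mathcal K_u$ has mean zero. By Lemma A.1,

$$\mathbb E[V\mathcal K_u(\gamma)]=\sum_{j=1}^q\frac1{j!}\,\mathbb E\big\langle\nabla^j\big(f(x+\cdot)-p\big)(\mu\gamma),u^{\otimes j}\big\rangle.$$

The Taylor remainder contributes $\mathcal O(\varrho)$. The polynomial $p^*-p$ contributes

$$\mathbb E\big[(p^*-p)(u+\mu\gamma)-(p^*-p)(\mu\gamma)\big],$$

which is $(p^*-p)(u)+\mathcal O(\varrho E)$ by (11). Fix $\varrho$ so that the total bias is at most $(E+1)/400$.

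**Step 2: variance.** We use the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). Put $\phi_\xi=F(x+\cdot,\xi)-p$. For $\theta\in[0,\pi/2]$, the vectors

$$\gamma_\theta=\gamma\sin\theta+\gamma'\cos\theta,\qquad\dot\gamma_\theta=\gamma\cos\theta-\gamma'\sin\theta$$

are independent standard Gaussians, and

$$V=\mu\int_0^{\pi/2}\langle\nabla\phi_\xi(\mu\gamma_\theta),\dot\gamma_\theta\rangle\,d\theta.$$

Apply Cauchy–Schwarz in $\theta$, and then conditionally on $(\xi,\gamma_\theta)$. This gives

$$\mathbb E[V^2\mathcal K_u^2]\le C\mu^2\sup_\theta\mathbb E\Big[\|\nabla\phi_\xi(\mu\gamma_\theta)\|^2\,\mathbb E[\mathcal K_u^4\mid\gamma_\theta]^{1/2}\Big].$$

By Assumption 2, (11) and the remainder bound,

$$\mathbb E_\xi\|\nabla\phi_\xi(z)\|^2\le2\sigma^2+C(E+1)^2(1+\|z\|)^{2q}.$$

Also $\|\mathcal K_u\|_{L^4}\le Cd^{q/2}$, since $\mathcal K_u$ is a polynomial in a single Gaussian coordinate with coefficients $\mathcal O(d^{q/2})$. One more use of Cauchy–Schwarz yields

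$$\mathbb E[V^2\mathcal K_u^2]\le Cd^{q-1}\big(\sigma^2+(E+1)^2\big).$$

**Step 3: refinement.** For $\alpha\in(0,1)$, take

$$b=\lceil Cd^{q-1}(1+\sigma^2)\rceil,\qquad B=\lceil C(d+\log(1/\alpha))\rceil.$$

By Chebyshev's inequality, a block average is within $(E+1)/200$ of $(p^*-p)(u)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians have this accuracy with probability at least $1-\alpha$.

On that event, $p'$ is within $(E+1)/100$ of $p^*-p$ on $\mathcal N$. The new error is therefore at most $(E+1)/50$.

**Step 4: descent.** As long as $f(x)\le f(0)$, smoothness gives $\|\nabla f(x)\|\le\sqrt{2MT}$. The initial error is thus at most $\sqrt{2MT}+M+1$. After $R=\lceil C\log(2+T+M)\rceil$ successful refinements, $E\le1/24$.

The Taylor remainder on the unit ball is at most $1/(q+1)!\le1/24$. So $p$ approximates $f(x+\cdot)-f(x)$ within $1/12$ there. If the algorithm returns $x$, then (1) holds. Otherwise $f$ decreases by at least $5/12$, which can happen at most $12T/5$ times.

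Choose $\alpha=1/(3R(\lceil3T\rceil+1))$. All refinements then succeed with probability at least $2/3$. The number of queries is at most $(\lceil3T\rceil+1)RBb$. Undoing the normalization proves Theorem 3.1. □

**Exact derivatives.** Query the order-$j$ oracle at the points $x+\mu'k$, for all $k\in\mathbb Z_{\ge0}^d$ with $\sum_lk_l\le q-j$. There are at most $(d+1)^{q-j}$ of them, and they determine every polynomial of degree $q-j$.

Interpolate each entry of $\nabla^jf$ on this grid. Interpolation reproduces the Taylor polynomial of that entry, and the remainder on the grid is $\mathcal O(\mu'^{\,q+1-j})$. Each recovered coefficient thus has error $\mathcal O_{d,q}(\mu')$. The derivatives of order below $j$ at $x$ are returned directly.

For small enough $\mu'$, we obtain $|p-p^*|\le1/24$. Step 4 then gives the upper bound $C_qTd^{q-j}$ of Theorem 3.3. □
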